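\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{mathtools,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\gs}{gs}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\E}{E}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\numberwithin{equation}{section}

\title{The price of shrinkage: \\ Sharp rates for subset selection with overlapping groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Thompson and Vahid combine group subset selection with group lasso shrinkage, and they handle overlapping groups by applying both regularizers to one latent decomposition of the coefficients. We ask what it costs to share this decomposition. For disjoint groups and a well-conditioned design, shrinkage leaves the fast rate of subset selection intact. We show that this fails under overlap, even for orthonormal designs, and we determine the loss. Let $T$ be the ratio of the slow rate to the fast rate. For large groups, the worst-case error exceeds the fast rate by a factor of order $T$ when the number of groups is constrained to its true value, $T^{1/2}$ under the usual selection penalty, $T^{2/5}$ under the best fixed constraint, and $T^{1/3}$ under the best penalty. No data-driven choice of the selection parameter improves on the last factor. The upper bounds are oracle inequalities for arbitrary overlap, and they yield the fast rate for the penalized estimator of sparse semiparametric additive models. Giving the two regularizers separate decompositions removes the loss, and it can beat every tuning of the original estimator by a factor proportional to the group size.
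\end{abstract}

\section{Introduction}
\label{sec:intro}

Overlapping groups of predictors describe structures such as gene pathways \citep{Jacob2009} and the choice between linear and nonlinear effects in an additive model \citep{Chouldechova2015}. An estimator for such problems should select few groups, and in noisy settings it should also shrink their coefficients. \citet{Thompson2024} propose estimators that do both.

Take a response $y\in\mathbb{R}^n$, a design $X\in\mathbb{R}^{n\times p}$, and groups $\G_1,\ldots,\G_g\subseteq\{1,\ldots,p\}$ of size at most $m$, with weights $w_k$. A \emph{decomposition} of $\beta\in\mathbb{R}^p$ is a tuple $\nu=(\nu_1,\ldots,\nu_g)$ such that $\nu_k\in\mathbb{R}^p$ is supported on $\G_k$ and $\beta=\sum_k\nu_k$. Its active set is $\gs(\nu):=\{k:\nu_k\neq0\}$. The constrained form of their estimator, with a budget of $K$ groups, solves
\begin{equation}
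\label{eq:con}
\min_{\nu:\,|\gs(\nu)|\leq K}\ \frac1n\Big\|y-X\sum_k\nu_k\Big\|^2+2\lambda\sum_kw_k\|\nu_k\|,
\end{equation}
and the penalized form solves
\begin{equation}
\label{eq:pen}
\min_{\nu}\ \frac1n\Big\|y-X\sum_k\nu_k\Big\|^2+\lambda_0\sum_kw_k^2\,1(\nu_k\neq0)+2\lambda\sum_kw_k\|\nu_k\|.
\end{equation}
Their statistical theory treats \eqref{eq:con}, while their software targets \eqref{eq:pen}.

Two rates describe these estimators. Suppose the noise has variance $\sigma^2$ and the true coefficients have a decomposition $\nu^0$ with $s$ active groups. Without shrinkage, \eqref{eq:con} with $K=s$ attains, with probability $1-\delta$, the \emph{fast rate}
\begin{equation}
\label{eq:F}
F:=\frac{\sigma^2}{n}\left[sm+s\log\left(\frac{eg}{s}\right)+\log(\delta^{-1})\right].
\end{equation}
With $\lambda$ at the noise level, which is roughly $\sqrt{F/s}$, it attains the \emph{slow rate} $S=\lambda\sum_kw_k\|\nu_k^0\|$. If the groups are disjoint and the design is well conditioned, this much shrinkage also preserves the fast rate \citep[Theorems~3--5]{Thompson2024}. In that sense shrinkage is free.

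Under overlap, the two regularizers disagree about which decomposition to use. The selection term prefers few active groups. The shrinkage term prefers a small sum of norms, and that can take many groups. This paper asks how much accuracy the disagreement costs. The existing fast rate does not answer the question, because its eigenvalue assumption fails as soon as two groups intersect (Section~\ref{sec:setup}).

Table~\ref{tab:rates} gives the answer in terms of $T=S/F$, which grows with the signal strength. Shrinkage costs a power of $T$, and the power depends on how selection is controlled. In particular, the constrained and penalized forms have different optimal rates.
\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Control of selection & Upper bound & Lower bound \\
\midrule
Budget $K=s$ & $T$ & $T$ \\
Penalty $\lambda_0=96F/s$ & $\min(T^{1/2},m)$ & $\min(T^{1/2},m)$ \\
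Best fixed budget $K\geq s$ & $\min(T^{2/5},m)$ & $\min(T^{2/5},m/\log m)$ \\
Best fixed $\lambda_0$, or best data-driven $K$ or $\lambda_0$ & $\min(T^{1/3},m)$ & $\min(T^{1/3},m)$ \\
\bottomrule
\end{tabular}
\caption{Worst-case error divided by $F$, up to numerical constants. The worst case is over group structures and over signals on $s$ groups with $S\leq TF$. The design is orthonormal, the weights are equal, $0<\lambda\leq3\sqrt{F/s}$, and $s$, $m$, and $T$ exceed numerical constants.}
\label{tab:rates}
\end{table}

The upper bounds extend to general designs, unequal weights, and misspecified models. They rest on two dimension-free inequalities for decompositions with a limited number of groups. For semiparametric additive models, we find that \eqref{eq:con} with $K=s$ can converge at the slow rate, while a doubled budget or the penalized form recovers the fast rate. Finally, we give a modified estimator that has both rates under any overlap.

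The closest earlier results are those of \citet{Thompson2024}, which build on the ungrouped theory of \citet{Mazumder2023}. \citet{Hazimeh2023} analyze subset selection with disjoint groups. Latent decompositions are due to \citet{Jacob2009} and \citet{Obozinski2011}. We use their dual and variational descriptions of the latent norm, and their examples already show that a cheapest decomposition need not be a sparsest one. For the convex latent group lasso, \citet{Percival2012} states error bounds in which sparsity is the size of a cheapest decomposition. Here sparsity is the size of a sparsest decomposition, as it is for subset selection. To our knowledge, the effect of the gap between the two on \eqref{eq:con} and \eqref{eq:pen} has not been studied.

\subsection{Organization}

Section~\ref{sec:decomp} compares sparse and cheap decompositions. Sections~\ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:decoupled} treats the modified estimator, and Section~\ref{sec:conclusion} lists what remains open. Proofs are collected in the appendices.

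\section{Decompositions}
\label{sec:decomp}

This section measures how quickly the shrinkage term falls as more groups are allowed. The results are deterministic.

\subsection{Notation}

The weights satisfy $1\leq w_k\leq\kappa$. Throughout, $C$ denotes a positive constant depending only on $\kappa$, and $c$ a positive numerical constant. Both can change from line to line.

A set $\A$ of groups \emph{covers} $\beta$ if the support of $\beta$ lies in $\cup_{k\in\A}\G_k$. For $1\leq s\leq g$, and likewise for any larger index, $\Sigma_s$ is the set of vectors covered by at most $s$ groups. The \emph{cost} of a decomposition is $N(\nu):=\sum_kw_k\|\nu_k\|$. Minimizing over decompositions of $\beta$, define
\begin{equation*}
\Omega(\beta;\A):=\min_{\gs(\nu)\subseteq\A}N(\nu),\qquad\Omega_K(\beta):=\min_{|\gs(\nu)|\leq K}N(\nu),\qquad\Omega(\beta):=\min N(\nu).
\end{equation*}
The last function is the latent group lasso norm. The estimator \eqref{eq:con} is regularized by $\Omega_K$, which need not be continuous on $\Sigma_K$. A tiny coefficient can occupy a group that would otherwise make the large coefficients cheaper.

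Let $D$ be the smaller of $m$ and the largest number of groups that meet any one group, itself included. Disjoint groups have $D=1$. In the semiparametric structure of \citet{Thompson2024}, each covariate has a linear group of size one and weight $1$, nested in a nonlinear group of size $m$ and weight $\sqrt2$. That structure has $D=2$.

\subsection{Cost of a limited budget}

\begin{theorem}
\label{thm:decomp}
Let $\beta\in\Sigma_s$ and $K\geq s$. Then:
\begin{enumerate}
\item[(a)] $\displaystyle\Omega_K(\beta)^2\leq\frac{K-s+\kappa^2s}{K-s+1}\,\Omega(\beta)^2$;
\item[(b)] $\Omega_K(\beta)-\Omega_{K+s}(\beta)\leq C(s/K)^{3/2}\,\Omega_s(\beta)$; and
\item[(c)] $\Omega_K(\beta)=\Omega(\beta)$ if $K\geq sD$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:decomp}. By part (a), all groups beyond the first $K$ together save a fraction of order at most $s/K$ of the cost. By part (b), the next $s$ groups save a fraction of order at most $(s/K)^{3/2}$. The first quantity governs the penalized estimator and the second governs the constrained estimator. Neither depends on $m$, $g$, or the pattern of overlap.

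For equal weights, the factor in (a) is $K/(K-s+1)$. It parallels the factor $K/(K-d+1)$ for rounding an A-optimal design in dimension $d$ \citep{Nikolov2018}, with the covering number $s$ in place of the dimension. Our proof samples groups as in Maurey's argument \citep{Pisier1981} and adds a fixed cover to the sample. Part (b) deletes groups at random and uses the cover to repair the coordinates that suffer most.

\section{Error bounds}
\label{sec:upper}

This section turns Theorem~\ref{thm:decomp} into oracle inequalities. Here and below, all statements concern global minimizers.

\subsection{Setup}
\label{sec:setup}

Let $y=f^0+\varepsilon$, where $f^0\in\mathbb{R}^n$ and $X$ are fixed and $\varepsilon\sim\mathcal{N}(0,\sigma^2I)$. Fix $s\leq g$ and $\delta\in(0,1)$, and write
\begin{equation*}
\err(\beta):=\frac1n\|f^0-X\beta\|^2,\qquad S(\beta):=\lambda\Omega_s(\beta),\qquad\rho:=\frac{F}{s}.
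\end{equation*}
The fitted coefficients are $\hat\beta=\sum_k\hat\nu_k$. We measure conditioning by the sparse eigenvalue
\begin{equation*}
\phi_L:=\min_{\theta\in\Sigma_L\setminus\{0\}}\frac{\|X\theta\|}{\sqrt n\|\theta\|},
\end{equation*}
which is assumed positive wherever it appears. It equals one for an orthonormal design, meaning $X^\top X/n=I$.

Assumption~1 of \citet{Thompson2024} is different. It asks that $\|X\theta\|/(\sqrt n\sum_k\|\nu_k\|)$ be bounded away from zero over all decompositions of nonzero vectors $\theta$ with at most $2s$ active groups. If $j\in\G_1\cap\G_2$, take $\nu_1=(t+1)e_j$ and $\nu_2=-te_j$. Then $\theta=e_j$, and the ratio tends to zero as $t\to\infty$. Their Theorem~5 therefore applies only to disjoint groups.

\subsection{Bound for the constrained estimator}

\begin{theorem}
\label{thm:con}
With probability at least $1-\delta$, for all $K\geq s$, $\lambda\geq0$, and $\beta\in\Sigma_s$, every solution of \eqref{eq:con} satisfies
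\begin{equation*}
\err(\hat\beta)\leq3\err(\beta)+C\left[\frac KsF+\frac{s\lambda^2}{\phi_{K+s}^2}+\left(\frac sK\right)^{3/2}S(\beta)\,1(K<sD)\right].
\end{equation*}
\end{theorem}

Appendix~\ref{app:con} gives the proof. The first two terms in brackets are the variance of fitting $K$ groups and the ordinary bias from shrinkage. The third is caused by overlap. It bounds the signal that the estimator discards in order to free groups for a cheaper decomposition. If $S(\beta)=TF$ with $T\geq1$, the first and third terms balance at $K\asymp sT^{2/5}$, where both have order $FT^{2/5}$.

\subsection{Bound for the penalized estimator}

\begin{theorem}
\label{thm:pen}
With probability at least $1-\delta$, for all $\lambda_0\geq96\rho$, $\lambda\geq0$, and $\beta\in\Sigma_s$, every solution of \eqref{eq:pen} satisfies
\begin{equation*}
\err(\hat\beta)\leq6\err(\beta)+C\left[s\lambda_0+\frac{s\lambda^2}{\phi_L^2}+F\min\left\{\sqrt{\frac{S(\beta)}{s\lambda_0}},\,D\right\}\right],
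\end{equation*}
where $L=\lfloor4\kappa^2s+4\{\err(\beta)+S(\beta)\}/\lambda_0\rfloor$.
\end{theorem}

Appendix~\ref{app:pen} gives the proof. The last term is now a variance. Groups are selected because they lower the cost, and they then fit noise on their remaining coordinates. At $\lambda_0\asymp\rho$ this term is at most of order $FT^{1/2}$, the geometric mean of the fast and slow rates. A heavier penalty does better: at $\lambda_0\asymp\rho T^{1/3}$, the first and last terms are at most of order $FT^{1/3}$.

For the semiparametric structure, $D=2$ and $\kappa=\sqrt2$. Theorem~\ref{thm:con} with $K=2s$ and Theorem~\ref{thm:pen} with $\lambda_0=96\rho$ then both have a remainder of order $F+s\lambda^2/\phi^2$. This supplies a fast rate for the main application of \citet{Thompson2024}.

\section{Lower bounds}
\label{sec:lower}

This section shows that the terms caused by overlap are attained. The design is orthonormal and $f^0=X\beta^0$, so neither correlation nor misspecification is responsible.

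\subsection{Semiparametric groups}

One covariate is enough to show that the budget $K=s$ can lose the fast rate.

\begin{proposition}
\label{prop:semi}
Let $\G_1=\{1\}$ and $\G_2=\{1,\ldots,m\}$, with weights $1$ and $\sqrt2$. Fix $m\geq2$, $\sigma>0$, and $c_0>0$. Let $\lambda=c_0/\sqrt n$ and $\beta^0=(1,\sqrt{\lambda/2},0,\ldots,0)^\top\in\Sigma_1$. With probability tending to one as $n\to\infty$, the solution of \eqref{eq:con} with $K=1$ has $\err(\hat\beta)\geq c_0/(2\sqrt n)$.
\end{proposition}

The short proof is in Appendix~\ref{app:semi}. Both $F$ and $\lambda^2$ have order $1/n$ here. The estimator ignores an easily detected nonlinearity because the linear coefficient is cheaper in the linear group.

\subsection{General groups}

\begin{theorem}
\label{thm:lower}
There are numerical constants $c,m_0>0$ with the following property. For all $s\geq5$ and $m\geq m_0$, there is a structure of $g\leq sm^2$ groups, each of size $m$ and weight one, for which the statements below hold under any orthonormal design.

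Let $\delta=1/10$, $0<\lambda\leq3\sqrt\rho$, and $T\geq27$. In each case there is a $\beta^0\in\Sigma_s$ with $S(\beta^0)\leq TF$ such that the bound holds with probability at least $9/10$.
\begin{enumerate}
\item[(a)] Simultaneously for all $K$, all $\lambda_0\geq0$, and all shrinkage parameters $\lambda'\geq\lambda$, every solution of \eqref{eq:con} or \eqref{eq:pen} has $\err(\hat\beta)\geq cF\min(T^{1/3},m)$.
\item[(b)] For given $\lambda_0=\tau\rho$ with $1\leq\tau\leq T/17$, every solution of \eqref{eq:pen} has $\err(\hat\beta)\geq cF\min(\sqrt{T/\tau},m)$.
\item[(c)] For given $K\geq s$, every solution of \eqref{eq:con} has $\err(\hat\beta)\geq cF\min(K/s,\sqrt T,m)$.
\item[(d)] For given $K$ with $s\leq K\leq csm/\log m$, every solution of \eqref{eq:con} has $\err(\hat\beta)\geq cFT(s/K)^{3/2}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. In the basic example, many groups share one strong predictor, and each also contains a weaker predictor. One further group collects the weaker predictors. Two groups cover the signal, but its cheapest decomposition uses all the groups through the strong predictor. The estimator either selects all of these and fits their noise, or it values one more of them above a real effect elsewhere.

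Parts (a) and (b) give the fourth and second rows of Table~\ref{tab:rates}, and part (d) gives the first. For the third row, part (c) handles $K/s\geq\min(T^{2/5},cm/\log m)$ and part (d) handles smaller budgets. The permitted range of $\lambda$ includes the level prescribed for the slow rate in \citet[Theorem~4]{Thompson2024} whenever $\log(g/\delta)\leq m$.

With equal weights, every solution of \eqref{eq:pen} solves \eqref{eq:con} for some $K$. That $K$ depends on the data, which is why the best penalty can have a smaller exponent than the best fixed budget.

\section{Decoupled shrinkage}
\label{sec:decoupled}

This section confirms that the shared decomposition causes the loss. Let selection use a sparsest decomposition and shrinkage use a cheapest one:
\begin{equation}
\label{eq:dec}
\min_{\beta\in\Sigma_s}\ \frac1n\|y-X\beta\|^2+2\lambda\Omega(\beta).
\end{equation}
For disjoint groups, this is \eqref{eq:con} with $K=s$. For the semiparametric structure, it is \eqref{eq:con} with the budget counting covariates instead of groups. Since $\Omega$ obeys the triangle inequality, the arguments of \citet{Thompson2024} carry over.

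\begin{proposition}
\label{prop:dec}
With probability at least $1-\delta$, for all $\lambda\geq0$ and $\beta\in\Sigma_s$, every solution of \eqref{eq:dec} satisfies
\begin{equation*}
\err(\hat\beta)\leq3\err(\beta)+C\left[F+\frac{s\lambda^2}{\phi_{2s}^2}\right].
\end{equation*}
Moreover, $\err(\hat\beta)\leq\err(\beta)+4\lambda\Omega(\beta)$ whenever $\|X_k^\top\varepsilon\|/n\leq\lambda w_k$ for all $k$, where $X_k$ contains the columns in $\G_k$.
\end{proposition}

One could also avoid the loss by tuning $\lambda$ down to zero. That remedy fails when another part of the same problem needs shrinkage, as the next result shows.

\begin{theorem}
\label{thm:surface}
For every sufficiently large $m$, there is a linear model with groups of size $m$ and weight one in which the following hold together with probability at least $9/10$.
\begin{enumerate}
\item[(a)] For all $K$, $\lambda_0\geq0$, and $\lambda\geq0$, every solution of \eqref{eq:con} or \eqref{eq:pen} has $\err(\hat\beta)\geq cm^2\sigma^2/n$.
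\item[(b)] Every solution of \eqref{eq:dec} with $s=m+3$ and $\lambda=\sigma/\sqrt n$ has $\err(\hat\beta)\leq Cm\sigma^2/n$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:decoupled}. Part (a) covers the whole regularization surface, including group subset selection and the latent group lasso. No method of tuning along that surface can close the gap of order $m$.

\section{Concluding remarks}
\label{sec:conclusion}

When groups overlap, applying selection and shrinkage to a single decomposition costs a power of the signal strength. The exponent is $1$, $1/2$, $2/5$, or $1/3$, according to how selection is controlled. For bounded overlap the penalized form loses only a constant, and in general the loss disappears when the decompositions are separated.

Three matters remain open. The bounds for the best fixed budget differ by up to a factor $\log m$ once $T^{2/5}$ exceeds $m/\log m$. We have not determined the sharp dependence on $\kappa$, which matters when the weights are very unequal. Finally, our results describe global minimizers, and the points returned by coordinate descent and local search may behave differently.

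\begin{appendices}

\section{Decompositions}
\label{app:decomp}

\subsection{Preliminaries}

For a set $U$ of coordinates, $\theta_U$ agrees with $\theta$ on $U$ and is zero elsewhere. For $\eta\in\mathbb{R}_+^g$, put $u_j(\eta):=\sum_{k:j\in\G_k}\eta_k$. We read $0/0$ as zero. Adding decompositions shows that
\begin{equation}
\label{eq:subadd}
\Omega(\theta+\theta';\A\cup\A')\leq\Omega(\theta;\A)+\Omega(\theta';\A').
\end{equation}
The next lemma collects known properties of the latent norm \citep[see][]{Obozinski2011}.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\A$ covers $\theta$, then $\Omega(\theta;\A)\leq\kappa\sqrt{|\A|}\|\theta\|$.
\item[(ii)] If $\eta\in\mathbb{R}_+^g$ and $u_j(\eta)>0$ whenever $\theta_j\neq0$, then
\begin{equation*}
\Omega(\theta;\{k:\eta_k>0\})\leq\Big(\sum_kw_k^2\eta_k\Big)^{1/2}\Big(\sum_j\frac{\theta_j^2}{u_j(\eta)}\Big)^{1/2}.
\end{equation*}
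\item[(iii)] Let $\nu$ attain $\omega=\Omega(\beta;\B)$, and let $\eta_k=\|\nu_k\|/w_k$. There is a vector $\alpha$, zero outside the support of $\beta$, such that $\nu_k=\eta_k\alpha_{\G_k}$ and $\|\alpha_{\G_k}\|\leq w_k$ for all $k\in\B$, with equality when $\eta_k>0$. Consequently,
\begin{equation*}
\beta_j=\alpha_ju_j(\eta),\qquad\sum_j\alpha_j^2u_j(\eta)=\sum_kw_k^2\eta_k=\omega,\qquad\sum_k\eta_k\leq\omega.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), assign each coordinate of the support to one group of $\A$ containing it and apply Cauchy--Schwarz. For (ii), let $\nu_k$ have entries $\theta_j\eta_k/u_j(\eta)$ for $j\in\G_k$. This is a decomposition of $\theta$ with $\sum_k\|\nu_k\|^2/\eta_k=\sum_j\theta_j^2/u_j(\eta)$, and Cauchy--Schwarz applies again.

For (iii), let $\alpha$ be a Lagrange multiplier for the linear constraint $\sum_{k\in\B}\nu_k=\beta$. Then $\alpha_{\G_k}$ is a subgradient of $w_k\|\cdot\|$ at $\nu_k$ for each $k\in\B$, which gives the stated relations. If $\beta_j=0$ and $\alpha_j\neq0$, then $u_j(\eta)=0$. No active group contains such a $j$, so $\alpha_j$ can be reset to zero.
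\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomp}}

Assume $\beta\neq0$. Let $U$ be its support and $\A$ a cover with $|\A|\leq s$.

\begin{proof}[Proof of (a)]
Apply Lemma~\ref{lem:basic}(iii) with $\B$ the set of all groups, so that $\omega=\Omega(\beta)$. Put $H=\sum_k\eta_k\leq\omega$. Draw $K-s$ groups independently with probabilities $\eta_k/H$. Let $\eta'_k$ be the number of times $k$ is drawn, plus one if $k\in\A$. Then $\eta'$ has at most $K$ nonzero entries, and
\begin{equation*}
\E\sum_kw_k^2\eta'_k\leq(K-s)\frac{\omega}{H}+\kappa^2s.
\end{equation*}
For $j\in U$ we have $u_j(\eta')\geq1+Z_j$, where $Z_j$ is binomial with $K-s$ trials and success probability $\pi_j=u_j(\eta)/H>0$. A direct calculation gives
\begin{equation*}
\E\frac1{1+Z_j}=\frac{1-(1-\pi_j)^{K-s+1}}{(K-s+1)\pi_j}\leq\frac{H}{(K-s+1)u_j(\eta)}.
\end{equation*}
Since $\sum_j\beta_j^2/u_j(\eta)=\omega$, it follows that $\E\sum_j\beta_j^2/u_j(\eta')\leq H\omega/(K-s+1)$. Apply Lemma~\ref{lem:basic}(ii) to $\eta'$, take expectations, and use Cauchy--Schwarz. The result is
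\begin{equation*}
\Omega_K(\beta)^2\leq\left[(K-s)\frac\omega H+\kappa^2s\right]\frac{H\omega}{K-s+1}\leq\frac{K-s+\kappa^2s}{K-s+1}\,\omega^2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of (b)]
The left-hand side is at most $\Omega_s(\beta)$, so we can assume $K\geq32s$. Let $\B$ be the union of $\A$ and the active set of a decomposition attaining $\Omega_{K+s}(\beta)$. Apply Lemma~\ref{lem:basic}(iii) to $\B$ and write $u_j=u_j(\eta)$. Then $\omega\leq\Omega_{K+s}(\beta)$. Since $\A\subseteq\B$ covers $\alpha$, we also have $\|\alpha\|^2\leq\kappa^2s$.

At most $K+s$ active groups lie outside $\A$. If there are at most $K-s$ of them, then $\Omega_K(\beta)\leq\omega$ and the claim holds. Otherwise there are more than $3K/4$. At most $K/2$ groups have $\eta_k>\bar\eta:=2\omega/K$, so at least $K/4$ active groups outside $\A$ have $\eta_k\leq\bar\eta$. From these, form $2s$ disjoint batches of size $t=\lfloor K/(8s)\rfloor$. Note that $t\geq4$ and $t\geq K/(10s)$.

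Delete one uniformly random group from each batch, independently. Let $\eta'$ be $\eta$ with the deleted entries set to zero, and put $u'_j=u_j(\eta')$ and $d_j=u_j-u'_j$. The remaining active groups, together with $\A$, number at most $K$. Define
\begin{equation*}
J=\{j\in U:d_j>u_j/2\},\qquad\beta''_j=\alpha_jd_j1(j\in J),\qquad\beta'=\beta-\beta''.
\end{equation*}
We decompose $\beta'$ over the remaining active groups and $\beta''$ over $\A$.

Because $\sum_kw_k^2\eta'_k=\sum_j\alpha_j^2u'_j$, Lemma~\ref{lem:basic}(ii) and the inequality $\sqrt{ab}\leq(a+b)/2$ bound the cost of $\beta'$ by
\begin{equation*}
\sum_{j\in U}\frac12\left(\alpha_j^2u'_j+\frac{(\beta'_j)^2}{u'_j}\right).
\end{equation*}
For $j\in J$, we have $\beta'_j=\alpha_ju'_j$ and the summand is $\alpha_j^2u'_j\leq\alpha_j^2u_j$. For $j\notin J$, it is $\alpha_j^2\{u_j+d_j^2/(2u'_j)\}\leq\alpha_j^2(u_j+d_j^2/u_j)$. By \eqref{eq:subadd} and Lemma~\ref{lem:basic}(i), every outcome of the deletion therefore satisfies
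\begin{equation}
\label{eq:prune}
\Omega_K(\beta)\leq\omega+\sum_{j\in U}\frac{\alpha_j^2d_j^2}{u_j}+\kappa\sqrt s\,\|\beta''\|.
\end{equation}

Each $d_j$ is a sum of independent variables, one per batch, with values in $[0,\min(\bar\eta,u_j)]$. Hence $\E d_j\leq u_j/t$, and the variance $V_j$ of $d_j$ is at most $\bar\eta u_j/t$. This gives
\begin{equation*}
\E\sum_{j\in U}\frac{\alpha_j^2d_j^2}{u_j}\leq\frac{\omega}{t^2}+\frac{\kappa^2s\bar\eta}{t}.
\end{equation*}
Next let $Y_j=d_j-\E d_j$. The square of each centered summand is at most $\bar\eta u_j$, so
\begin{equation*}
\E Y_j^4\leq\bar\eta u_jV_j+3V_j^2\leq\frac{2\bar\eta^2u_j^2}{t}.
\end{equation*}
If $j\in J$, then $\E d_j\leq u_j/4<d_j/2$, so $Y_j\geq d_j/2\geq u_j/4$. Thus $d_j^21(j\in J)\leq64Y_j^4/u_j^2$, and $\E\|\beta''\|^2\leq128\kappa^2s\bar\eta^2/t$. Taking expectations in \eqref{eq:prune} yields
\begin{equation*}
\Omega_K(\beta)-\omega\leq\frac{\omega}{t^2}+\frac{\kappa^2s\bar\eta}{t}+\frac{12\kappa^2s\bar\eta}{\sqrt t}\leq C\left(\frac sK\right)^{3/2}\omega.
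\end{equation*}
The claim follows from $\omega\leq\Omega_{K+s}(\beta)\leq\Omega_s(\beta)$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\nu$ attain $\Omega(\beta)$. By Lemma~\ref{lem:basic}(iii), each $\nu_k$ is supported on $U$, so each active group meets a group of $\A$. This proves the claim when $D<m$. For $D=m$, minimize $\sum_kt_kw_k\|\nu_k\|$ over $t\in\mathbb{R}_+^g$ subject to $\sum_kt_k\nu_k=\beta$. This linear program has value $\Omega(\beta)$ and at most $|U|\leq sm$ nontrivial equality constraints. It therefore has an optimal basic solution with at most $sm$ nonzero entries.
\end{proof}

\section{Error bounds}

\subsection{Proof of Theorem~\ref{thm:con}}
\label{app:con}

Two lemmas are needed. The first is a standard union bound. Let $P_\A$ be the orthogonal projection onto the span of the columns of $X$ that belong to groups in $\A$.

\begin{lemma}
\label{lem:noise}
With probability at least $1-\delta$, $\|P_\A\varepsilon\|^2/n\leq6k\rho$ for all integers $k\geq s$ and all $\A$ with $|\A|\leq k$.
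\end{lemma}

\begin{proof}
By monotonicity, it suffices to treat $s\leq k\leq g$ and $|\A|=k$. There are at most $(eg/s)^k$ such sets, and $P_\A$ has rank at most $km$. Put $x=k\log(eg/s)+k+\log(\delta^{-1})$. By Gaussian concentration, $\|P_\A\varepsilon\|>\sigma(\sqrt{km}+\sqrt{2x})$ has probability at most $e^{-x}$. The total failure probability is at most $\delta\sum_{k\geq1}e^{-k}\leq\delta$. Finally, $\sigma^2(2km+4x)/n\leq6k\rho$.
\end{proof}

The second lemma takes the place of the triangle inequality, which $\Omega_K$ does not satisfy.

\begin{lemma}
\label{lem:exchange}
Let $\A$ cover $\beta$, with $|\A|\leq s$. For every decomposition $\hat\nu$ of any vector $\hat\beta$,
\begin{equation*}
\Omega(\beta;\gs(\hat\nu)\cup\A)\leq N(\hat\nu)+\kappa\sqrt s\,\|\hat\beta-\beta\|.
\end{equation*}
\end{lemma}

\begin{proof}
With $U$ the support of $\beta$, write $\beta=\hat\beta_U+(\beta-\hat\beta)_U$. Restricting each $\hat\nu_k$ to $U$ decomposes the first term at cost at most $N(\hat\nu)$. Apply Lemma~\ref{lem:basic}(i) to the second term, and use \eqref{eq:subadd}.
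\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Work on the event of Lemma~\ref{lem:noise}. Let $\Delta=\|X(\hat\beta-\beta)\|/\sqrt n$, so that $\Delta^2\leq2\err(\hat\beta)+2\err(\beta)$. Compare $\hat\nu$ with a decomposition attaining $\Omega_K(\beta)$. Since $\hat\beta-\beta\in\Sigma_{K+s}$ and $K+s\leq2K$, optimality gives
\begin{equation*}
\err(\hat\beta)\leq\err(\beta)+2\sqrt{12K\rho}\,\Delta+2\lambda\{\Omega_K(\beta)-N(\hat\nu)\}.
\end{equation*}
Lemma~\ref{lem:exchange} gives $N(\hat\nu)\geq\Omega_{K+s}(\beta)-\kappa\sqrt s\Delta/\phi_{K+s}$. Put $x=\sqrt{12K\rho}+\kappa\sqrt s\lambda/\phi_{K+s}$ and use $2x\Delta\leq\Delta^2/4+4x^2$. After rearranging,
\begin{equation*}
\err(\hat\beta)\leq3\err(\beta)+8x^2+4\lambda\{\Omega_K(\beta)-\Omega_{K+s}(\beta)\}.
\end{equation*}
Parts (b) and (c) of Theorem~\ref{thm:decomp} bound the last term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pen}}
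\label{app:pen}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}, and keep the notation $\Delta$. Let $\hat K=|\gs(\hat\nu)|$ and $W(\nu)=\sum_kw_k^21(\nu_k\neq0)$, so that $W(\hat\nu)\geq\hat K$. The noise term $2\varepsilon^\top X(\hat\beta-\beta)/n$ is at most $2\{6(\hat K+s)\rho\}^{1/2}\Delta\leq\Delta^2/8+48(\hat K+s)\rho$. Hence, for every decomposition $\nu$ of $\beta$, optimality gives
\begin{equation}
\label{eq:pen1}
\tfrac34\err(\hat\beta)+\lambda_0W(\hat\nu)+2\lambda N(\hat\nu)\leq\tfrac54\err(\beta)+48(\hat K+s)\rho+\lambda_0W(\nu)+2\lambda N(\nu).
\end{equation}
We use three choices of $\nu$.

First let $\nu$ attain $\Omega_s(\beta)$. Since $48\rho\leq\lambda_0/2$, we get
\begin{equation*}
\tfrac12\lambda_0\hat K\leq\tfrac54\err(\beta)+(\tfrac12+\kappa^2)s\lambda_0+2S(\beta),
\end{equation*}
so $\hat K+s\leq L$ and $\|\hat\beta-\beta\|\leq\Delta/\phi_L$. Let $\A$ cover $\beta$ with $|\A|\leq s$, and put $\B=\gs(\hat\nu)\cup\A$ and $R=8\kappa^2s\lambda^2/\phi_L^2$. Lemma~\ref{lem:exchange} now gives $2\lambda N(\hat\nu)\geq2\lambda\Omega(\beta;\B)-\Delta^2/8-R$. Substituting in \eqref{eq:pen1}, we find that every decomposition $\nu$ of $\beta$ satisfies
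\begin{equation}
\label{eq:pen2}
\begin{split}
\tfrac12\err(\hat\beta)+\lambda_0W(\hat\nu)\leq{}&\tfrac32\err(\beta)+R+48(\hat K+s)\rho\\
&+\lambda_0W(\nu)+2\lambda\{N(\nu)-\Omega(\beta;\B)\}.
\end{split}
\end{equation}

Second, let $\nu$ attain $\Omega(\beta;\B)$. Then $W(\nu)\leq W(\hat\nu)+\kappa^2s$, and \eqref{eq:pen2} becomes
\begin{equation}
\label{eq:pen3}
\tfrac12\err(\hat\beta)\leq\tfrac32\err(\beta)+R+48(\hat K+s)\rho+\kappa^2s\lambda_0.
\end{equation}

Third, let $\nu$ attain $\Omega_K(\beta)$ for some $K\geq s$. Using $\Omega(\beta;\B)\geq\Omega(\beta)$ and $48\rho\leq\lambda_0/2$ in \eqref{eq:pen2} gives
\begin{equation*}
\tfrac12\lambda_0(\hat K+s)\leq\tfrac32\err(\beta)+R+2\kappa^2K\lambda_0+2\lambda\{\Omega_K(\beta)-\Omega(\beta)\}.
\end{equation*}
Multiplying by $96\rho/\lambda_0\leq1$, we obtain
\begin{equation}
\label{eq:pen4}
48(\hat K+s)\rho\leq\tfrac32\err(\beta)+R+C\rho\left[K+\frac{\lambda\{\Omega_K(\beta)-\Omega(\beta)\}}{\lambda_0}\right].
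\end{equation}
By Theorem~\ref{thm:decomp}(a), $\lambda\{\Omega_K(\beta)-\Omega(\beta)\}\leq\kappa^2sS(\beta)/(K-s+1)$. For $K=s+\lfloor\sqrt{sS(\beta)/\lambda_0}\rfloor$, the bracket is therefore at most $s+C\sqrt{sS(\beta)/\lambda_0}$. For $K=sD$, it equals $sD$ by Theorem~\ref{thm:decomp}(c). Take the better choice and insert \eqref{eq:pen4} into \eqref{eq:pen3}. The theorem follows because $s\rho=F\leq s\lambda_0$.
\end{proof}

\section{Lower bounds}

For an orthonormal design, let $z=X^\top y/n=\beta^0+\xi$, where $\xi\sim\mathcal{N}(0,\sigma^2I/n)$. The loss equals $\|z-\beta\|^2$ up to an additive constant, and $\err(\beta)=\|\beta-\beta^0\|^2$.

\subsection{Proof of Proposition~\ref{prop:semi}}
\label{app:semi}

\begin{proof}
The smallest objective value using only group $k$ is $\|z\|^2-(\|z_{\G_k}\|-\lambda w_k)_+^2$. The linear group is thus strictly better if $|z_1|>\lambda$ and $\|z\|-|z_1|<(\sqrt2-1)\lambda$. Now $z_1\to1$ in probability and $\sum_{j>1}z_j^2=\lambda/2+O_P(n^{-3/4})$. Hence
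\begin{equation*}
\|z\|-|z_1|\leq\frac{\sum_{j>1}z_j^2}{2|z_1|}=\{1+o_P(1)\}\frac\lambda4.
\end{equation*}
Both conditions hold with probability tending to one. In that case $\hat\beta_2=0$ and $\err(\hat\beta)\geq\lambda/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsubsection*{The group structure}

A \emph{flower} has one \emph{hub} coordinate $h$, a set of \emph{leaf} coordinates, and two kinds of groups. The \emph{petals} all contain the hub, and they partition the leaves. The \emph{rings} omit the hub, and they also partition the leaves. Every group is filled up to size $m$ with private coordinates, which belong to no other group.

Let $r=\lfloor s/5\rfloor$, so that $s/9\leq r\leq s/5$. A \emph{simple flower of order $q$}, where $1\leq q\leq m$, has $q$ petals with one leaf each and a single ring. A \emph{large flower of order $q$} has $qr$ petals with $\ell=\lceil\log_2(6q)\rceil$ leaves each and $r$ rings with $q\ell$ leaves each. It is defined when $q\ell<m$, and its rings are chosen by the following routine expansion argument.

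\begin{lemma}
\label{lem:expander}
The rings of a large flower can be chosen with the following property. Among the leaves of any $r$ petals, there is a set $J$ with $|J|\geq r\ell/2$ that meets every ring in at most $16\ell$ leaves.
\end{lemma}

\begin{proof}
Partition the leaves uniformly at random into $r$ rings of equal size. Call the partition bad if, for some $r$ petals, at least $r\ell/2$ of their leaves lie in some set of at most $r/16$ rings. Any given $i$ leaves lie in a given set of at most $r/16$ rings with probability at most $16^{-i}$. The probability of a bad partition is therefore at most
\begin{equation*}
\binom{qr}{r}2^r2^{r\ell}16^{-r\ell/2}\leq(2eq2^{-\ell})^r<1.
\end{equation*}
Fix a partition that is not bad, and take any $r$ petals. Fewer than $r/16$ rings contain more than $16\ell$ of their $r\ell$ leaves. Let $J$ consist of their leaves in the other rings.
\end{proof}

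The structure in the theorem consists of the following components, placed on disjoint sets of coordinates: $3r$ isolated groups, $r$ simple flowers of each order $q\leq m$, and one large flower of each order for which it is defined. The number of groups satisfies $s\leq g\leq3r+2r\sum_{q\leq m}(q+1)\leq sm^2$. For $\delta=1/10$ and large $m_0$, it follows that
\begin{equation}
\label{eq:rho}
\frac{m\sigma^2}{n}\leq\rho\leq\frac{2m\sigma^2}{n}.
\end{equation}

\subsubsection*{Local moves}

Let $\hat\nu$ solve \eqref{eq:con} or \eqref{eq:pen} with a shrinkage parameter $\lambda>0$, and let $v=z-\hat\beta$. Small changes to an active $\hat\nu_k$ preserve the active set, so
\begin{equation}
\label{eq:kkt}
v_{\G_k}=\lambda\hat\nu_k/\|\hat\nu_k\|\qquad\text{for all }k\in\gs(\hat\nu).
\end{equation}
This has two consequences. First, setting an active $\hat\nu_k$ to zero raises the loss plus the shrinkage term by exactly
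\begin{equation}
\label{eq:delete}
\|v+\hat\nu_k\|^2-\|v\|^2-2\lambda\|\hat\nu_k\|=\|\hat\nu_k\|^2.
\end{equation}
Second, the $j$th entries $\hat\nu_{jk}$ of the vectors $\hat\nu_k$ share the sign of $v_j$ when they are nonzero. Hence
\begin{equation}
\label{eq:signs}
\sum_k\hat\nu_{jk}^2\leq\hat\beta_j^2\qquad\text{for every }j.
\end{equation}

A simple flower of order $q$ has \emph{height $b$} if $\beta^0$ equals $b$ on its leaves, $20q^{3/2}b$ on its hub, and zero on its private coordinates. One petal and the ring decompose this signal at cost at most $21q^{3/2}b$. Let $P$ be the set of the $q(m-2)$ private coordinates of its petals. Call the flower \emph{noisy} if
\begin{equation*}
\|\xi_P\|-|\xi_h|\geq\sqrt{q\rho}/2.
\end{equation*}
By \eqref{eq:rho} and Chebyshev's inequality, the probability of this event tends to one as $m\to\infty$, uniformly in $q$. Choose $m_0$ so that it is at least $0.95$.

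\begin{lemma}
\label{lem:flower}
Consider a noisy simple flower of order $q$ and height $b\geq\sqrt{q\rho}$. Suppose the norm $\Delta$ of $\hat\beta-\beta^0$ on its coordinates is less than $\sqrt{q\rho}/4$. Then $\hat\beta$ has another decomposition that differs from $\hat\nu$ only within this flower, activates one additional group, and costs at least $b/(6\sqrt q)$ less.
\end{lemma}

\begin{proof}
Number the petals $1,\ldots,q$, with petal $k$ containing leaf $k$. Put $Q=\sum_{k=1}^q\|\hat\beta_{\G_k\setminus\{h\}}\|$. Since $\Delta\leq b/4$, we have $Q\leq qb+\sqrt q\Delta\leq5qb/4$ and $\hat\beta_h\geq19q^{3/2}b$. Thus
\begin{equation*}
\gamma:=\frac{Q}{\hat\beta_h}\leq\frac1{15\sqrt q}.
\end{equation*}

Suppose every petal is active. By \eqref{eq:kkt}, $\hat\nu_k=t_kv_{\G_k}$ with $t_k>0$, and $\zeta:=\|v_{\G_k\setminus\{h\}}\|=(\lambda^2-v_h^2)^{1/2}$ is the same for all petals. We have $\hat\beta_h=v_h\sum_kt_k$, and \eqref{eq:signs} gives $Q\geq\zeta\sum_kt_k$. Therefore $\zeta\leq\gamma|v_h|$ and $\|v_P\|\leq\sqrt q\zeta\leq|v_h|$. Since $\xi=v+(\hat\beta-\beta^0)$,
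\begin{equation*}
\|\xi_P\|\leq|v_h|+\Delta\leq|\xi_h|+2\Delta.
\end{equation*}
This contradicts the assumption that the flower is noisy.

Some petal $k$ is thus inactive. Its leaf coefficient $\hat\beta_k\geq3b/4$ is carried entirely by the latent vector $x$ of the ring. By \eqref{eq:signs}, $\|x\|\leq b\sqrt q+\Delta\leq5b\sqrt q/4$. Removing this entry from $x$ lowers $\|x\|$ by at least
\begin{equation*}
\frac{\hat\beta_k^2}{2\|x\|}\geq\frac{3\hat\beta_k}{10\sqrt q}.
\end{equation*}
Let $Q_0$ be the sum, over the petals, of the norms of their latent vectors away from the hub. By the triangle inequality in $\mathbb{R}^2$, the petals currently cost at least $(\hat\beta_h^2+Q_0^2)^{1/2}$. Give the removed entry to petal $k$, and redistribute $\hat\beta_h$ among the petals in proportion to their norms away from the hub. No other petal becomes active, and the petals now cost exactly $\{\hat\beta_h^2+(Q_0+\hat\beta_k)^2\}^{1/2}$. By \eqref{eq:signs}, $Q_0+\hat\beta_k\leq Q$, so their cost has risen by at most $\gamma\hat\beta_k$. The net saving is at least
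\begin{equation*}
\left(\frac3{10}-\frac1{15}\right)\frac{3b}{4\sqrt q}\geq\frac{b}{6\sqrt q}.\qedhere
\end{equation*}
\end{proof}

\subsubsection*{The four bounds}

\begin{proof}[Proof of (a)--(c)]
In each part we choose an order $q\geq1$ and give height $b$ to the $r$ simple flowers of that order. The signal is zero elsewhere unless stated otherwise. Each choice of $b$ below satisfies $b\geq\sqrt{q\rho}$, because $\lambda\leq3\sqrt\rho$.

By Markov's inequality, at least $r/2$ of these flowers are noisy with probability at least $9/10$. On this event we show that
\begin{equation}
\label{eq:target}
\err(\hat\beta)\geq rq\rho/32,
\end{equation}
which is at least $qF/288$. Suppose \eqref{eq:target} fails. Then some noisy flower has $\Delta^2<q\rho/16$. By Lemma~\ref{lem:flower}, activating one more petal leaves the loss unchanged and lowers the shrinkage term by at least
\begin{equation*}
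\Gamma:=\frac{\lambda b}{3\sqrt q}.
\end{equation*}
The same is true for a solution with any shrinkage parameter $\lambda'\geq\lambda$.

For (a), take $q=\lfloor\min\{(T/27)^{1/3},m\}\rfloor$ and $b=6q^{3/2}\rho/\lambda$, so that $\Gamma=2q\rho$. Also place the coefficient $\sqrt{q\rho}$ on one coordinate in each of $r$ isolated groups. The signal is covered by $3r\leq s$ groups, and
\begin{equation*}
S(\beta^0)\leq22\lambda rq^{3/2}b\leq27q^3F\leq TF.
\end{equation*}
One of these isolated groups has squared error below $q\rho/32$. It is therefore active, with $\|\hat\nu_k\|^2<2q\rho$. Delete it and activate the petal. The number of active groups does not increase, and by \eqref{eq:delete} the objective strictly decreases. This contradicts optimality for any $K$, $\lambda_0$, and $\lambda'\geq\lambda$.

For (b), take $q=\lfloor\min\{\sqrt{T/(17\tau)},m\}\rfloor$ and $b=4\sqrt q\,\tau\rho/\lambda$. Then
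\begin{equation*}
S(\beta^0)\leq21\lambda rq^{3/2}b\leq17q^2\tau F\leq TF.
\end{equation*}
Since $\Gamma=4\lambda_0/3>\lambda_0$, activating the petal lowers the penalized objective, a contradiction.

For (c), take $q=\lfloor\min\{K/s,\sqrt{T/17},m\}\rfloor$ and $b=4\sqrt q\rho/\lambda$. As in (b), $S(\beta^0)\leq TF$, and now $\Gamma>\rho$. Exactly $K$ groups must be active, since otherwise activating the petal is feasible. The flowers that carry signal contain $r(q+1)\leq2K/5$ groups. Hence at least $3K/5\geq rq$ active groups lie in components where $\beta^0$ vanishes. Each of them has $\|\hat\nu_k\|^2\geq\Gamma$, since otherwise exchanging it for the petal lowers the objective. By \eqref{eq:signs}, $\err(\hat\beta)\geq rq\rho$, which contradicts the failure of \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of (d)]
Let $C_1$ be a large numerical constant. If $T(s/K)^{3/2}\leq C_1K/s$, then $K/s\geq(T/C_1)^{2/5}$, and so $T(s/K)^{3/2}\leq C_1^{3/5}T^{2/5}$. Since also $K/s\leq m$, the claim follows from (c). Assume from now on that $T(s/K)^{3/2}>C_1K/s$.

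Let $q=\lfloor K/r\rfloor\leq9K/s$. If the constant in the condition $K\leq csm/\log m$ is small enough, then $q\ell<m$ and the large flower of order $q$ exists. Define positive numbers $a$, $b$, and $M$ by
\begin{equation*}
ra^2=\frac{TF}{303q^{3/2}},\qquad b=\frac{100a^2}{\lambda\sqrt\ell},\qquad M=2rq^{3/2}\sqrt\ell\,b.
\end{equation*}
Then $ra^2\geq cFT(s/K)^{3/2}$. For large $C_1$ we also have $ra^2\geq24K\rho$, and hence $a\geq\lambda$.

Let $\beta^\star$ equal $M$ on the hub of the large flower, $b$ on its leaves, and zero elsewhere. Obtain $\beta^0$ from $\beta^\star$ by placing $a$ on one coordinate in each of the $3r$ isolated groups. One petal, the rings, and the isolated groups cover $\beta^0$. They number $4r+1\leq s$, and
\begin{equation*}
S(\beta^0)\leq\lambda\big(M+r\sqrt{q\ell}\,b+3ra\big)\leq303q^{3/2}ra^2=TF.
\end{equation*}
Splitting the hub equally decomposes $\beta^\star$ over the $qr\leq K$ petals at cost $\omega=(M^2+q^2r^2\ell b^2)^{1/2}$.

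Work on the event of Lemma~\ref{lem:noise}, and suppose $\err(\hat\beta)<ra^2$. Then more than $2r$ isolated groups are active. Since $K<qr+r$, at least $r$ petals of the large flower are inactive. Apply Lemma~\ref{lem:expander} to $r$ of them to get a set $J$. Define $\alpha$ by
\begin{equation*}
\alpha_h=\frac M\omega,\qquad\alpha_j=\frac{qrb}{\omega}+\frac{1(j\in J)}{8\sqrt\ell}\quad\text{for each leaf }j\text{ of this flower},
\end{equation*}
with zeros elsewhere. On each active petal of the flower, $\alpha$ has norm one. On each ring, its norm is at most $\sqrt{q\ell}\,qrb/M+1/2=1$. Thus $\|\alpha_{\G_k}\|\leq1$ for every active group, and $\|\alpha\|^2\leq r+1\leq2r$. It follows that
\begin{equation}
\label{eq:dual}
N(\hat\nu)\geq\alpha^\top\hat\beta\geq\alpha^\top\beta^0-\sqrt2\,ra\geq\omega+\frac{r\sqrt\ell\,b}{16}-\sqrt2\,ra.
\end{equation}

Let $U$ be the union of the supports of $\hat\beta$ and $\beta^\star$. It lies in a union of at most $2K$ groups, so $\|\xi_U\|^2\leq12K\rho$. Comparing $\hat\nu$ with the decomposition of $\beta^\star$ over the petals gives
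\begin{equation*}
2\lambda\{N(\hat\nu)-\omega\}\leq\|z-\beta^\star\|^2-\|z-\hat\beta\|^2\leq\|(z-\beta^\star)_U\|^2\leq6ra^2+24K\rho\leq7ra^2.
\end{equation*}
By \eqref{eq:dual} and $\lambda\leq a$, the left-hand side is at least $12.5ra^2-3ra^2$. This is a contradiction, so $\err(\hat\beta)\geq ra^2$.
\end{proof}

\section{Decoupled shrinkage}
\label{app:decoupled}

\subsection{Proof of Proposition~\ref{prop:dec}}

\begin{proof}
Optimality gives
\begin{equation}
\label{eq:decbasic}
\err(\hat\beta)\leq\err(\beta)+\frac2n\varepsilon^\top X(\hat\beta-\beta)+2\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}.
\end{equation}
Since $\hat\beta-\beta\in\Sigma_{2s}$, Lemma~\ref{lem:basic}(i) gives $\Omega(\beta)-\Omega(\hat\beta)\leq\kappa\sqrt{2s}\|\hat\beta-\beta\|$. On the event of Lemma~\ref{lem:noise}, the last two terms of \eqref{eq:decbasic} thus sum to at most $2x\Delta$, where $\Delta=\|X(\hat\beta-\beta)\|/\sqrt n$ and $x=\sqrt{12F}+\kappa\sqrt{2s}\lambda/\phi_{2s}$. As in the proof of Theorem~\ref{thm:con}, $\err(\hat\beta)\leq3\err(\beta)+8x^2$.

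If $\|X_k^\top\varepsilon\|/n\leq\lambda w_k$ for all $k$, expand $\hat\beta$ and $\beta$ in cheapest decompositions. The noise term in \eqref{eq:decbasic} is then at most $2\lambda\{\Omega(\hat\beta)+\Omega(\beta)\}$, which gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:surface}}

\begin{proof}
Rescale so that $\sigma^2/n=1$. The structure has a simple flower of order $m$, one isolated group, and $m$ further disjoint groups that we call \emph{ill conditioned}. The Gram matrix is $X^\top X/n=\Lambda^2$, where $\Lambda$ is diagonal. It equals the identity on the flower and the isolated group, and $\operatorname{diag}(1,1/m,\ldots,1/m)$ on each ill-conditioned group. Up to an additive constant, the loss is $\|z-\Lambda\beta\|^2$, where $z=\Lambda\beta^0+\xi$ and $\xi\sim\mathcal{N}(0,I)$.

The flower has height $12m^{7/2}$. The isolated group and each ill-conditioned group have coefficient $m$ on their first coordinate and zero elsewhere. Thus $\beta^0\in\Sigma_{m+3}$. By chi-squared tail bounds, the following events hold together with probability tending to one as $m\to\infty$:
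\begin{itemize}
\item The flower is noisy, with $\rho$ replaced by $m$;
\item $\|\xi_{\G_k}\|^2\leq2m$ for all $2m+2$ groups; and
\item Over the ill-conditioned groups, $\sum_j\xi_j^2$ is at most $2m$ on the first coordinates and at least $m^2/2$ on the other coordinates.
\end{itemize}

We first prove (a). Suppose $\lambda\geq1/(2m)$. The signal on the flower and the isolated group is the one in the proof of Theorem~\ref{thm:lower}(a), with $r=1$, $q=\rho=m$, and smallest shrinkage parameter $1/(2m)$. That argument involves only these two components, and it gives $\err(\hat\beta)\geq m^2/32$.

Suppose instead that $0\leq\lambda<1/(2m)$ and $\err(\hat\beta)<m^2/4$. Then every ill-conditioned group has $\|\hat\nu_k\|\geq m/2$. For each of its coordinates $j$ other than the first, stationarity gives
\begin{equation*}
\frac{\hat\beta_j}{m}=\frac{m^{-2}}{m^{-2}+\lambda/\|\hat\nu_k\|}\,\xi_j.
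\end{equation*}
The factor multiplying $\xi_j$ is at least $1/2$, so $\err(\hat\beta)\geq m^2/8$.

We now prove (b), where $\lambda=1$. Let $\theta=\Lambda(\hat\beta-\beta^0)$. Inequality \eqref{eq:decbasic} with $\beta=\beta^0$ reads
\begin{equation}
\label{eq:sep}
\|\theta\|^2\leq2\xi^\top\theta+2\{\Omega(\beta^0)-\Omega(\hat\beta)\},
\end{equation}
and the right-hand side is a sum over components.

On an ill-conditioned group, write the fitted coefficients as $(m+\theta_1,x)$ and the noise as $(\xi_1,\xi')$. Put $\tau=\|\xi'\|/m$, so that $\tau^2\leq2/m\leq1$. The group's share of $\xi^\top\theta$ is at most $|\xi_1||\theta_1|+\tau\|x\|$. By Cauchy--Schwarz, its fitted coefficients have norm at least
\begin{equation*}
\sqrt{1-\tau^2}\,(m+\theta_1)+\tau\|x\|\geq m-2-|\theta_1|+\tau\|x\|.
\end{equation*}
Its contribution to the right-hand side of \eqref{eq:sep} is therefore at most
\begin{equation*}
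2(|\xi_1|+1)|\theta_1|+4\leq\theta_1^2/2+2(|\xi_1|+1)^2+4.
\end{equation*}

Let $O$ be the set of coordinates of the flower and the isolated group. Suppose $\hat\beta$ vanishes on exactly $i$ ill-conditioned groups. Then $\hat\beta_O\in\Sigma_{i+3}$ and $\theta_O\in\Sigma_{i+6}$. By Lemma~\ref{lem:basic}(i), the contribution of $O$ is at most
\begin{equation*}
2\sqrt{i+6}\,(\sqrt{2m}+1)\|\theta_O\|\leq\|\theta_O\|^2/2+C(i+1)m.
\end{equation*}
Summing the contributions in \eqref{eq:sep} gives $\|\theta\|^2\leq C(i+1)m$. On the other hand, $\|\theta\|^2\geq im^2$. For large $m$ this forces $i=0$, and so $\err(\hat\beta)=\|\theta\|^2\leq Cm$.
\end{proof}

\end{appendices}

\end{document}
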